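\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\zb}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Nb}{\overline{\mathcal{N}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\gw}{\operatorname{gw}}

\title{The Optimal Depth of Infinitely Wide\\ Input Convex Maxout Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study networks that build convex functions from affine ones through sums and pairwise maxima, with no limit on the width or on the weights. We ask how many layers they need to approximate, within $\eps$, every strongly convex function of $d \ge 2$ variables with $s \ge 2$ bounded derivatives. We show that a depth independent of $\eps$ suffices if and only if $s > \max\{2,d/2\}$. Below this threshold the optimal depth is of order $\log(1/\eps)$, so a binary tree of tangent planes cannot be improved. At the threshold it is of order $\log\log(1/\eps)$ for $d \ge 5$ and $\sqrt{\log(1/\eps)}$ for $d=4$. For $d \in \{2,3\}$ we locate it between $\log\log(1/\eps)$ and the square of this quantity. The planar lower bound implies that three-dimensional polytopes have unbounded depth under Minkowski sums and convex hulls, which answers a question of Valerdi. Both the constructions and the lower bounds rest on variation norms, in the spirit of Bach's analysis of a single hidden layer.
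\end{abstract}

\section{Introduction}

Many learning tasks call for a predictor that is convex in its input. Optimal transport maps are gradients of convex potentials \citep{makkuva}, and convex models lead to tractable control problems \citep{chen}. Convexity is usually enforced by allowing only operations that preserve it. The common choices are these:

\begin{itemize}
\item[(a)] \emph{Max-affine functions}: $g = \max_{i \le k} \ell_i$ with $\ell_i$ affine. Accuracy $\eps$ in dimension $d$ takes $k = O(\eps^{-d/2})$ pieces, and hence $O(\log(1/\eps))$ layers of pairwise maxima.

\item[(b)] \emph{One hidden layer}: $g = \ell + \sum_j (\ell_j)_+$. The limits of such functions are restrictions of support functions of zonoids \citep{bach}, and they miss some convex functions as soon as $d \ge 2$.

\item[(c)] \emph{Input convex networks} \citep{amos}: $g = \ell + \sum_j (g_j)_+$, where the $g_j$ come from earlier layers. They are universal, through a construction with one layer per affine piece \citep{chen}.

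\item[(d)] \emph{Input convex maxout networks}: $g = \sum_j \max\{g_j,g_j'\}$, with the units of \citet{goodfellow} and both arguments from earlier layers. This family contains the other three. In geometric terms, it builds polytopes by alternating Minkowski sums and convex hulls of pairs \citep{valerdi,bby}.
\end{itemize}

Without sign constraints, one wide hidden layer approximates every continuous function. With them, nothing can be cancelled, and it is unclear what width is good for. This paper addresses the following problem for the strongest family, (d): \textbf{when width is free, how many layers does it take to approximate a convex function?}

We know of no earlier upper bound better than the one in (a), and of no lower bound that grows with the accuracy. For functions of two variables, it was even open whether some fixed depth represents all max-affine functions exactly. In the language of polytopes this is the case of dimension three, which \citet{valerdi} left open and which \citet{bbhry} settled only for the weaker family (c).

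Our approach comes from \citet{bach}, who studies an infinitely wide layer through the convex hull of its units and the associated variation norm. Harmonic analysis shows that this hull contains a ball of smooth functions. Conversely, a linear form on the hull is maximized at a single unit, which limits its Rademacher complexity. In our problem no norm is imposed. We show that one is present anyway, because strong convexity of the target can be spent as a norm budget, and convexity of the units bounds the norm of any bounded network.

Our results are as follows, and Table~\ref{tab:main} collects the rates.

\begin{itemize}
\item[--] Section~\ref{sec:setting} states the main theorem and derives the answer to Valerdi's question.

\item[--] Section~\ref{sec:norm} introduces a variation norm that measures how much curvature must be added to a function to make it a network of given depth. We prove a recursion that describes the gain from one more layer.

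\item[--] Section~\ref{sec:upper} turns these estimates into networks. In particular, in dimension at most four, any H\"older continuity of the Hessian is enough for a depth that does not depend on the accuracy.

\item[--] Section~\ref{sec:lower} proves the lower bounds. They match up to constant factors in all cases but one, the fourth row of the table, where a quadratic gap remains.
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|ll|c|c|}
\hline
Smoothness & Dimension & Lower bound & Upper bound\\
\hline
$s>\max\{2,d/2\}$ & $d\ge2$ & $1$ & $1$\\ \hline
$s=d/2$ & $d\ge5$ & $\log\log(1/\eps)$ & $\log\log(1/\eps)$\\ \hline
$s=2$ & $d=4$ & $\sqrt{\log(1/\eps)}$ & $\sqrt{\log(1/\eps)}$\\ \hline
$s=2$ & $d\in\{2,3\}$ & $\log\log(1/\eps)$ & $(\log\log(1/\eps))^2$\\ \hline
$2\le s<d/2$ & $d\ge5$ & $\log(1/\eps)$ & $\log(1/\eps)$\\ \hline
\end{tabular}
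\caption{Depth needed at unlimited width to reach accuracy $\eps$ on strongly convex functions with $s$ bounded derivatives. Constant factors are omitted.}
\label{tab:main}
\end{table}

\section{Input convex maxout networks}
\label{sec:setting}

We write $q(x)=|x|^2/2$, where $|\cdot|$ is the Euclidean norm, and $\Omega=[-1,1]^d$. The affine function tangent to $f$ at $x$ is $T_xf$, and $B(x,\rho)$ is a closed Euclidean ball. Positive constants $c$ and $C$ may change from line to line. Unless stated otherwise, they depend only on $d$ and on the parameters $s$ and $\kappa$ below. In particular, they do not depend on the depth.

\subsection{Networks}

Let $\N_0$ be the set of affine functions on $\rb^d$, and let
\[
\N_{L+1}=\Big\{\sum_{j=1}^k\max\{g_j,g_j'\}\ :\ k\ge1,\ g_j,g_j'\in\N_L\Big\}.
\]
This allows arbitrary non-negative weights and arbitrary skip connections. Infinitely wide networks are the elements of the closure $\Nb_L$ for locally uniform convergence. We use three elementary facts without further comment:

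\begin{itemize}
\item[--] $\Nb_L$ is a closed convex cone that grows with $L$ and is invariant under affine changes of variables. It is therefore stable under convolution with a compactly supported probability density.
\item[--] The maximum of $k$ elements of $\Nb_L$ lies in $\Nb_{L+\lceil\log_2k\rceil}$.
\item[--] Every convex function of a single linear form lies in $\Nb_1$. Hence so does $q$, and depth one is enough when $d=1$.
\end{itemize}

\subsection{Main result}

Fix $s\ge2$ and $\kappa>1$. Let $\F_s$ be the set of functions $f:\rb^d\to\rb$ such that $f-q$ and $\kappa q-f$ are convex and, if $s>2$, the following also holds with $k=\lceil s\rceil-1$: the partial derivatives of orders $2,\dots,k$ are bounded by $\kappa$, and those of order $k$ are $(s-k)$-H\"older with constant $\kappa$. Thus $\F_2$ is the usual class of $1$-strongly convex, $\kappa$-smooth functions. The quantity of interest is
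\[
D(\eps)=\min\Big\{L\ :\ \sup_{f\in\F_s}\ \inf_{g\in\N_L}\ \sup_{x\in\Omega}|f(x)-g(x)|\le\eps\Big\}.
\]

\begin{theorem}[Optimal depth]
\label{thm:main}
Let $d\ge2$, $s\ge2$ and $\kappa>1$. For all sufficiently small $\eps$, the depth $D(\eps)$ is at least $c$ times the lower bound and at most $C$ times the upper bound in Table~\ref{tab:main}.
\end{theorem}

The upper bound in the last row is classical: the maximum of the tangent planes at a grid of spacing $c\sqrt\eps$ is within $\eps$ of $f$. The lower bound in the first row is trivial. The remaining bounds are Propositions~\ref{prop:holder}, \ref{prop:two}, \ref{prop:lowerhigh} and~\ref{prop:lowerlow}. Some remarks are in order:

\begin{itemize}
\item[--] \emph{Other error measures}: the proofs apply to any fixed cube, and the rates do not change when $\eps$ is replaced by a power of $\eps$. They therefore also hold for $L^p$ errors on $f$ or on the transport map $\nabla f$. Indeed, for convex $g$, a uniform error $\eps$ gives a gradient error $O(\sqrt\eps)$ on a smaller cube. Conversely, an $L^1$ error $\eps$ gives a uniform error $O(\eps^{1/(d+1)})$ on a smaller cube, where $f-g$ is Lipschitz. Gradient errors reduce to this case by the Poincar\'e inequality.

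\item[--] \emph{Strict hierarchy}: for $d\ge2$ we have $\Nb_L\ne\Nb_{L+1}$ for every $L$. Otherwise all later cones would coincide, and $D(\eps)$ would be bounded for $s=2$.
\end{itemize}

\subsection{Depth of three-dimensional polytopes}

Following \citet{valerdi}, points have depth zero, and a polytope has depth at most $L+1$ if it is a Minkowski sum of sets $\conv(P_j\cup P_j')$, where $P_j$ and $P_j'$ have depth at most $L$.

\begin{corollary}[Polytopes in $\rb^3$]
For all large $k$, some polytope in $\rb^3$ with at most $k$ vertices has depth at least $c\log\log k$.
\end{corollary}

\begin{proof}
Suppose that all such polytopes have depth at most $L$. A function $\max_{i\le k}(a_i^\top x+b_i)$ on $\rb^2$ is the support function of $\conv\{(a_i,b_i):i\le k\}$, evaluated at $(x,1)$. Support functions turn Minkowski sums into sums and convex hulls into maxima, so this function lies in $\N_L$. Using tangent planes, we get $D(C/k)\le L$ for $d=s=\kappa=2$. Theorem~\ref{thm:main} concludes.
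\end{proof}

\section{A variation norm for deep convex networks}
\label{sec:norm}

For $L\ge1$ and a continuous function $\varphi$ on $\rb^d$, not necessarily convex, define
\[
\gamma_L(\varphi)=\inf\big\{t\ge0\ :\ tq+\varphi\in\Nb_L\text{ and }tq-\varphi\in\Nb_L\big\}.
\]
This is a seminorm with values in $[0,\infty]$, and it is non-increasing in $L$. Since $\Nb_L$ is closed and contains $q$, we have $tq\pm\varphi\in\Nb_L$ for every $t\ge\gamma_L(\varphi)$, and the triangle inequality extends to uniformly convergent series. For a unit vector $e$, writing $q$ in an orthonormal basis that contains $e$ gives
\begin{equation}
\label{eq:ridge}
\gamma_1\big(x\mapsto\psi(e^\top x)\big)\le\|\psi''\|_\infty .
\end{equation}
The aim of this section is to bound $\gamma_L$ on functions that oscillate at a given scale.

\subsection{Products}

\begin{proposition}[Multiplication costs one layer]
\label{prop:product}
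If $|u|\le1$ and $|v|\le1$, then
\[
\gamma_{L+1}(uv)\le6\big[\gamma_L(u)+\gamma_L(v)+\gamma_L(u^2)+\gamma_L(v^2)\big].
\]
Moreover, if $Z(x)=\prod_{j=1}^dz_j(x_j)$ with $|z_j|\le1$, $|z_j'|^2\le M$ and $|z_j''|\le M$, then $\gamma_d(Z)+\gamma_d(Z^2)\le CM$.
\end{proposition}

\begin{proof}
For real numbers with $|a-b|\le2$,
\[
\int_{-2}^2\max\{a,b+\tau\}\,d\tau=2(a+b)+\tfrac12(a-b)^2+2 .
\]
Let $t=\max\{\gamma_L(u),\gamma_L(v)\}$, and take $a=tq+u$ and $b=tq-v$. Then
\[
4tq+uv+\big[2u-2v+\tfrac12u^2+\tfrac12v^2\big]\in\Nb_{L+1}.
\]
Call the bracket $\varphi$. Adding $\gamma_L(\varphi)q-\varphi\in\Nb_L$ removes it. Doing the same with $-v$ in place of $v$ proves the first claim.

The functions $z_j^2$ satisfy the assumptions of the second claim with $4M$ in place of $M$. By induction on $k$, starting from Eq.~\eqref{eq:ridge}, any product of $k\le d$ such factors has $\gamma_k\le CM$.
\end{proof}

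\subsection{The gain from one more layer}

Let $m=d+3$. For $h>0$, let $\Sc(h)$ be the set of $\zb^d$-periodic functions of class $C^m$ with $\|\partial^\alpha\varphi\|_\infty\le h^{-|\alpha|}$ for all $|\alpha|\le m$, and put
\[
\Gamma_L(h)=\sup_{\varphi\in\Sc(h)}\gamma_L(\varphi).
\]
This is non-increasing in both $L$ and $h$. The Fourier coefficients of $\varphi\in\Sc(h)$ are $O(h^{-m}|k|^{-m})$, so Eq.~\eqref{eq:ridge} yields, as in \citet{barron},
\begin{equation}
\label{eq:base}
\Gamma_1(h)\le Ch^{-m}.
\end{equation}
To improve on this, we write a function at scale $h$ as an average of products. In each product, one factor oscillates at scale $h$ but is a tensor product, and the other is arbitrary but varies at a coarser scale $r$.

\begin{proposition}[Recursion over layers]
\label{prop:rec}
For $L\ge d$, $0<h\le1$ and $r\ge h$,
\[
\Gamma_{L+1}(h)\le C\,(r/h)^{d/2}\big[h^{-2}+\Gamma_L(r)\big].
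\]
\end{proposition}

\begin{proof}
If $h>1/16$, use Eq.~\eqref{eq:base}. Otherwise, round $h$ down and $\min\{r,1/16\}$ up to powers of two. Since $\Gamma_L(1/16)\le C$, we may assume that $h\le r\le1/16$ are powers of two. We work on the torus $\rb^d/\zb^d$, with indices $k\in(\zb/h^{-1}\zb)^d$. Let $\varphi\in\Sc(h)$.

\emph{Local expansions.} Fix a smooth $\chi$ supported in $(-1,1)$ whose integer translates sum to one, and a smooth $\tilde\chi:\rb\to[0,1]$ supported in $(-2,2)$ and equal to one on $[-1,1]$. The function $y\mapsto\varphi(h(k+y))\prod_j\chi(y_j)$ has $C^m$ norm at most $C$. Expand it on $[-2,2]^d$ in tensor products of the real trigonometric system $(e_i)_{i\ge0}$ of period $4$, ordered by frequency, and multiply by $\prod_j\tilde\chi(y_j)$. Summing over $k$ gives the uniformly convergent series $\varphi=\sum_{\nu\in\mathbb N^d}\varphi_\nu$, where
\[
\varphi_\nu=\sum_k\beta_{k,\nu}\Psi_{k,\nu},\qquad
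\Psi_{k,\nu}(x)=\prod_{j=1}^d(\tilde\chi e_{\nu_j})(x_j/h-k_j),\qquad
|\beta_{k,\nu}|\le b_\nu:=C(1+|\nu|)^{-m}.
\]
We now fix $\nu$.

\emph{The oscillating factor.} Let $\xi_{j,i}$ be independent uniform signs, and let $\xi^k=\prod_j\xi_{j,k_j}$. Define
\[
Z(x)=\prod_{j=1}^d\Big(\frac14\sum_i\xi_{j,i}\,(\tilde\chi e_{\nu_j})(x_j/h-i)\Big)=4^{-d}\sum_k\xi^k\Psi_{k,\nu}(x).
\]
Each inner sum has at most four non-zero terms. So $|Z|\le1$, and Proposition~\ref{prop:product} gives $\gamma_d(Z)+\gamma_d(Z^2)\le C(1+|\nu|)^2h^{-2}$.

\emph{The coarse factor.} For $X=\sum_ka_k\xi^k$ we have $\E X^2=|a|^2$ and $\E X^4\le3^d|a|^4$. The latter follows from the case $d=1$ by conditioning on all but one group of signs and using Minkowski's inequality. By H\"older's inequality, $\E|X|\ge3^{-d/2}|a|$.

Partition the indices $k$ into cubes $Q$ of $n=(r/h)^d$ elements. For each $Q$, the linear form $X\mapsto\sum_{k\in Q}a_k\beta_{k,\nu}$ is thus bounded by $3^{d/2}b_\nu\sqrt n\;\E|X|$. By the Hahn--Banach theorem, there is a function $\theta_Q$ of the signs such that
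\[
|\theta_Q|\le3^{d/2}b_\nu\sqrt n,\qquad \E[\theta_Q\xi^k]=\beta_{k,\nu}1_{k\in Q}\quad\text{for all }k.
\]
The functions $\Psi_{k,\nu}$, $k\in Q$, are supported in a cube of side $5r$. Let $\eta_Q\in C\,\Sc(r)$ be equal to one on that cube and vanish outside the concentric cube of side $7r$. These supports have bounded overlap, so $u=\sum_Q\theta_Q\eta_Q$ lies in $Cb_\nu\sqrt n\,\Sc(r)$. Moreover,
\[
\E[uZ]=4^{-d}\sum_Q\eta_Q\sum_{k\in Q}\beta_{k,\nu}\Psi_{k,\nu}=4^{-d}\varphi_\nu .
\]

\emph{Conclusion.} Squares of elements of $\Sc(r)$ lie in $2^m\Sc(r)$. Applying Proposition~\ref{prop:product} to $u/(Cb_\nu\sqrt n)$ and $Z$, and averaging over the signs, we get
\[
\gamma_{L+1}(\varphi_\nu)\le Cb_\nu\sqrt n\,\big[(1+|\nu|)^2h^{-2}+\Gamma_L(r)\big].
\]
The sum over $\nu$ converges because $m-2>d$.
\end{proof}

\subsection{Solving the recursion}

\begin{proposition}[Norms of oscillating functions]
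\label{prop:solve}
Let $s_*=\max\{2,d/2\}$.
\begin{itemize}
\item[(a)] For every $p>s_*$, there are $L$ and $C_p$ such that $\Gamma_L(h)\le C_ph^{-p}$ for all $h\le1$.
\item[(b)] For every $J\ge2$, there are $L_0$ and $K\ge1$ such that $\Gamma_{L_0}(h)\le Kh^{-s_*}$ for all $h\in[e^{-J},1]$, and $L_0+\log K$ is at most $C\log J$ if $d\ne4$, and at most $C\sqrt J$ if $d=4$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Suppose that $\Gamma_L(h)=O(h^{-p})$ with $p>s_*$ and $L\ge d$. Taking $r=h^{2/p}$ gives $\Gamma_{L+1}(h)=O(h^{-p'})$, where
\[
p'=2+\frac d2-\frac dp=p-\frac{(p-2)(p-d/2)}p .
\]
The map $p\mapsto p'$ is increasing and fixes $s_*$, and $p'<p$ for $p>s_*$. Its iterates, started from $p=m$ by Eq.~\eqref{eq:base}, therefore decrease to $s_*$.

(b) Let $G_L(h)=h^{s_*}\Gamma_L(h)$.

For $d\ge5$, the choice $r=h^{4/d}$ gives $G_{L+1}(h)\le C[1+G_L(h^{4/d})]$. After $k=O(\log J)$ steps the argument exceeds $1/e$, where Eq.~\eqref{eq:base} applies. Hence $G_{d+k}(h)\le C^k$.

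For $d=4$, the choice $r=\lambda h$ with $\lambda\ge1$ gives $G_{L+1}(h)\le C[\lambda^2+G_L(\lambda h)]$. We take $k=\lceil\sqrt J\rceil$ steps with the fixed ratio $\lambda=h^{-1/k}$, and obtain $G_{d+k}(h)\le C^ke^{2J/k}$.

For $d\le3$, let $K_L$ be the larger of $1$ and $\sup_{e^{-J}\le h\le1}G_L(h)$, and take $r=h\sqrt{K_L}$. Then $\Gamma_L(r)\le h^{-2}$ if $r\le1$, and $\Gamma_L(r)\le C$ otherwise. Hence $K_{L+1}\le CK_L^{3/4}$. Since $\log K_d\le CJ$, we have $K_L\le C$ after $O(\log J)$ steps.
\end{proof}

The recursion on exponents has two fixed points, $2$ and $d/2$. They merge when $d=4$, and convergence is then no longer geometric. This is why that dimension has its own rate.

\section{Approximation properties}
\label{sec:upper}

A bound on $\gamma_L$ only covers small perturbations of a quadratic. We now use additional maxima to reach all of $\F_s$.

\subsection{H\"older continuous Hessians}

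\begin{proposition}[Upper bounds for $s>2$]
\label{prop:holder}
If $s>s_*$, then $D(\eps)\le C$. If $s=d/2>2$, then $D(\eps)\le C\log\log(1/\eps)$.
\end{proposition}

\begin{proof}
\emph{Periodic perturbations.} By the inequalities of Jackson and Bernstein, a periodic function $\varphi$ with H\"older norm of order $s$ at most one can be written as $\sum_{j\ge0}\varphi_j$ with $\varphi_j\in C2^{-js}\Sc(2^{-j})$. If $s>s_*$, we sum the bounds of Proposition~\ref{prop:solve}(a) for some $p\in(s_*,s)$. If $s=s_*$, we drop the terms with $2^{-j}<\eps$ and use part (b) with $J=\log(1/\eps)$. In both cases, $\varphi$ is within $C\eps^s$ of a function with $\gamma_L\le A$, where $A\ge1$. The quantity $L+\log A$ is $O(1)$ in the first case and $O(\log\log(1/\eps))$ in the second.

\emph{One local network.} Let $f\in\F_s$, $z\in\Omega$, $H=\nabla^2f(z)$ and $\alpha=\min\{s-2,1\}$. Put
\[
e(y)=f(z+y)-T_zf(z+y)-\tfrac12y^\top Hy .
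\]
For $r\le1$, the function $r^{-2}e(r\,\cdot)$ has H\"older norm of order $s$ at most $Cr^\alpha$ on the unit ball. After cutting off, periodizing and rescaling, we obtain an $r\zb^d$-periodic function $\psi$ with $\psi=e$ on $B(0,r/4)$ and $|\psi|\le Cr^{2+\alpha}$. The seminorm $\gamma_L$ is invariant under $\varphi\mapsto r^2\varphi(\cdot/r)$, so $\psi$ is within $\eps$ of a function with $\gamma_L\le CAr^\alpha$.

Choose $r=(c/A)^{1/\alpha}$ with $c$ small. Then $q/2+\psi$ is within $\eps$ of $\Nb_L$, and $|\psi(y)|\le|y|^2/8$ for $|y|\ge r/4$.

Let $\lambda_j\in[1,\kappa]$ be the eigenvalues of $H$, with orthonormal eigenvectors $u_j$. Let $\rho=r/(32\kappa\sqrt d)$, and let $\zeta(t)$ equal $t^2/2$ for $|t|\le\rho$ and $\rho|t|-\rho^2/2$ otherwise. Define
\[
g_z(z+y)=T_zf(z+y)+\sum_{j=1}^d(\lambda_j-\tfrac12)\,\zeta(u_j^\top y)+\tfrac14|y|^2+\psi(y).
\]
This function is within $\eps$ of $\Nb_L$. For $|y|\le r/4$, it is at most $f(z+y)$, with equality when $|y|\le\rho$. For $|y|\ge r/4$, the sum over $j$ is at most $\kappa\rho\sqrt d\,|y|\le|y|^2/8$. Hence $g_z(z+y)\le T_zf(z+y)+|y|^2/2\le f(z+y)$, by strong convexity.

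\emph{Assembling.} On $\Omega$, the function $f$ is therefore the maximum of $O(\rho^{-d})$ functions $g_z$. This maximum costs $O(1+\log A)$ further layers.
\end{proof}

\subsection{Bounded Hessians}

When $s=2$, zooming in does not bring $f$ any closer to a quadratic. All $\log(1/\eps)$ scales may be active, and they compete for the same curvature budget. We separate them by divide and conquer. We write $f$ as a maximum of a few sums, each with one term that carries the coarse half of the scales and one that carries the fine half. The two terms are computed in parallel. This gives the following result, proved in Appendix~\ref{app:two}.

\begin{proposition}[Upper bounds for $s=2$]
\label{prop:two}
Let $s=2$. Then $D(\eps)\le C(\log\log(1/\eps))^2$ for $d\in\{2,3\}$, and $D(\eps)\le C\sqrt{\log(1/\eps)}$ for $d=4$.
\end{proposition}

\section{Lower bounds}
\label{sec:lower}

We first show that a bounded network automatically has bounded variation norm with respect to its last layer of units. We then compare how well networks and targets can correlate with random signs at a fine scale.

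\subsection{Bounded networks have bounded variation}

Let $\Omega'=[-\frac12,\frac12]^d$. Let $\K_L$ be the set of restrictions to $\Omega'$ of those $g\in\N_L$ with $|g|\le1$ on $\Omega$, and let
\[
\A_L=\big\{\max\{g,g'\}:g,g'\in\K_L\big\}.
\]
All these functions are convex, bounded by $1$ and $4$-Lipschitz.

\begin{proposition}[Reduction to single units]
\label{prop:hull}
We have $\K_{L+1}\subset C\conv(\A_L)$.
\end{proposition}

\begin{proof}
In this proof, $\|\cdot\|$ is the uniform norm on $\Omega$. Let $g\in\N_{L+1}$ with $\|g\|\le1$. From both arguments of each unit, subtract an affine function that supports the unit at $0$. This gives $g=\ell+\sum_ju_j$, with $\ell$ affine and with units $u_j\ge0$ that vanish at $0$.

Let $\pi(u)$ be the mean of $u$ over the vertices of $\Omega$, minus $u(0)$. The form $\pi$ is linear and vanishes on affine functions, and $\|u_j\|\le2^d\pi(u_j)$ by convexity. Hence $\sum_j\|u_j\|\le2^d\pi(g)\le2^{d+1}$, and $\|\ell\|\le1+2^{d+1}$.

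Consider one unit $u_j=\max\{a,b\}$, and suppose that $a(x_0)=u_j(x_0)$ for some $x_0\in\Omega'$. For $x\in\Omega$, the point $z=(4x_0-x)/3$ lies in $\Omega$, so $a(x)\ge4a(x_0)-3a(z)\ge-3\|u_j\|$. Thus $\|a\|\le3\|u_j\|$. If one argument never attains the maximum on $\Omega'$, we replace it by the other, which does not change the unit on $\Omega'$. In all cases, the restriction of $u_j$ lies in $3\|u_j\|\A_L$. The restriction of $\ell$ lies in $\|\ell\|\A_L$, and $0\in\A_L$, so the result follows.
\end{proof}

\paragraph{Hard targets.} Fix a smooth $\psi$ supported in $(0,1)^d$, with unit $L^2$ norm and orthogonal to all polynomials of degree at most two. For a power of two $h\le1$, split $\Omega'$ into $h^{-d}$ cubes $x_k+[0,h]^d$, and let $\psi_k=\psi((\cdot-x_k)/h)$. If $c_0$ is a small constant, then
\begin{equation}
\label{eq:hard}
f_\xi=\frac{1+\kappa}2\,q+c_0h^s\sum_k\xi_k\psi_k
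\end{equation}
belongs to $\F_s$ for every sign vector $\xi$. Given $\eps$, let $h_\eps$ be the smallest power of two with $c_0h_\eps^s\ge4\eps$, so that $\log(1/h_\eps)$ is of order $\log(1/\eps)$. For $h=h_\eps$ and $L=D(\eps)$, there are functions $g_\xi\in C\K_L$ such that
\begin{equation}
\label{eq:close}
|g_\xi-f_\xi|\le c_0h^s/2\quad\text{on }\Omega'.
\end{equation}

\subsection{Gaussian widths in dimension at least four}

Let $G$ be the isonormal Gaussian process on $L^2(\Omega')$, and let $\gw(S)=\E\sup_{g\in S}G(g)$. We use the Sudakov--Fernique inequality, Dudley's entropy bound and Gaussian concentration \citep[see, e.g.,][]{vershynin}. By the first of these, orthogonal projections do not increase $\gw$, and
\begin{equation}
\label{eq:contr}
\gw\big(\{\max\{g,g'\}:g\in S,\ g'\in S'\}\big)\le\gw(S)+\gw(S'),
\end{equation}
because $(\max\{a,b\}-\max\{a',b'\})^2\le(a-a')^2+(b-b')^2$. Taking a convex hull does not change $\gw$. Proposition~\ref{prop:hull} therefore gives $\gw(\K_L)\le C^{L+1}$.

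For a power of two $h\le1$, let $\Pi_h$ be the orthogonal projection onto the functions that are affine on each cube of the grid of spacing $h$. We measure the complexity below scale $h$ by
\[
\omega_L(h)=\gw\big((I-\Pi_h)\K_L\big).
\]
This is non-decreasing in $h$, and $\omega_0=0$.

\begin{proposition}[Recursion for Gaussian widths]
\label{prop:width}
Let $d\ge3$. For all powers of two $h,r\le1$ and all $\delta\in(0,1]$,
\[
\omega_{L+1}(h)\le C\big[h\,\delta^{1/2-d/4}+\delta\,r^{-d/2}+\omega_L(r)\big].
\]
\end{proposition}

\begin{proof}
Let $X(u)=G((I-\Pi_h)u)$. By Proposition~\ref{prop:hull}, it is enough to bound $\E\sup_{u\in\A_L}X(u)$.

The Hessian of $u\in\A_L$ is a positive semidefinite measure. By the divergence theorem, its trace has mass at most $C$ in the interior of $\Omega'$. The Bramble--Hilbert lemma then gives $\|(I-\Pi_h)u\|_{L^1}\le Ch^2$. Since $\Pi_h$ is bounded on $L^\infty$, we get
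\begin{equation}
\label{eq:interp}
\|(I-\Pi_h)(u-u')\|_{L^2}^2\le Ch^2\|u-u'\|_\infty\qquad\text{for }u,u'\in\A_L.
\end{equation}

By the theorem of \citet{bronshtein}, for $t\le2$, the convex $4$-Lipschitz functions from $\Omega'$ to $[-1,1]$ can be covered by $\exp(Ct^{-d/2})$ sets of uniform diameter at most $t$. Partition $\K_L$ into such sets $S_i$, with $t=\delta$. Then $\A_L$ is covered by the sets $A_{ij}=\{\max\{g,g'\}:g\in S_i,g'\in S_j\}$. There are at most $\exp(C\delta^{-d/2})$ of them, and each has diameter at most $\delta$. Pick $u_{ij}\in A_{ij}$. Dudley's bound and Eq.~\eqref{eq:interp} give
\[
\E\max_{i,j}X(u_{ij})\le Ch\int_0^2\max\{t,\delta\}^{-d/4}\frac{dt}{\sqrt t}\le Ch\,\delta^{1/2-d/4}.
\]

Let $Y_{ij}=\sup_{u\in A_{ij}}X(u)-X(u_{ij})$. By Eq.~\eqref{eq:interp} and Gaussian concentration, $Y_{ij}-\E Y_{ij}$ is sub-Gaussian with variance parameter $Ch^2\delta$. Hence
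\[
\E\max_{i,j}Y_{ij}\le\max_{i,j}\E Y_{ij}+Ch\,\delta^{1/2-d/4}.
\]
Finally, $\E Y_{ij}\le\gw(S_i)+\gw(S_j)$ by Eq.~\eqref{eq:contr}, and
\[
\gw(S_i)\le\gw(\Pi_rS_i)+\omega_L(r)\le C\delta r^{-d/2}+\omega_L(r),
\]
because $\Pi_rS_i$ has diameter at most $\delta$ in a space of dimension $(d+1)r^{-d}$.
\end{proof}

\begin{proposition}[Lower bounds for $d\ge4$]
\label{prop:lowerhigh}
The depth $D(\eps)$ is at least $c\log(1/\eps)$ if $s<d/2$, at least $c\sqrt{\log(1/\eps)}$ if $s=2$ and $d=4$, and at least $c\log\log(1/\eps)$ if $s=d/2$ and $d\ge5$.
\end{proposition}

\begin{proof}
Let $L=D(\eps)$ and $h=h_\eps$. The functions $\phi_k=h^{-d/2}\psi_k$ are orthonormal, and they lie in the range of $I-\Pi_h$. By Eqs.~\eqref{eq:hard} and~\eqref{eq:close}, $\xi_k\langle g_\xi,\phi_k\rangle\ge c_0h^{s+d/2}/2$. Projecting onto their span and choosing $\xi_k=\operatorname{sign}G(\phi_k)$, we obtain
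\begin{equation}
\label{eq:need}
\omega_L(h)\ge c\,h^{s-d/2}.
\end{equation}
In particular, $L\ge1$. If $s<d/2$, we conclude with $\omega_L(h)\le C^{L+1}$.

Let $s=2$ and $d=4$. For powers of two $\lambda\ge1$ and $t\le\lambda^{-3}$, apply Proposition~\ref{prop:width} at scale $t$, with $r=\lambda^3t$ and $\delta=\lambda^4t^2$. This gives
\[
\omega_{j+1}(t)\le C\big[\lambda^{-2}+\omega_j(\lambda^3t)\big].
\]
Let $\lambda$ be the largest power of two with $\lambda^{3L}h\le1$, and iterate $L$ times. We get $\omega_L(h)\le C^Lh^{2/(3L)}$. By Eq.~\eqref{eq:need}, $\log(1/h)\le CL^2$.

Let $s=d/2$ and $d\ge5$. Taking $\delta=r^d$ at scale $r^{d^2}$ gives $\omega_{j+1}(r^{d^2})\le C[r+\omega_j(r)]$. Hence $\omega_L(r^{d^{2L}})\le C^Lr$. Choose $r=2^{-C'L}$, with an integer $C'$ so large that $C^Lr$ is below the constant in Eq.~\eqref{eq:need}. By monotonicity of $\omega_L$, we must have $h>r^{d^{2L}}$, that is, $\log(1/h)\le CLd^{2L}$.
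\end{proof}

\subsection{Dimensions two and three}

In the plane, the first term of Proposition~\ref{prop:width} would give no gain, and we track uniform covering numbers instead. Let $H_L(\delta)$ be the logarithm of the least number of sets of uniform diameter at most $\delta$ that cover $\K_L$. The following estimate is proved in Appendix~\ref{app:plane}.

\begin{proposition}[Entropy in the plane]
\label{prop:plane}
Let $d=2$ and $\beta_L=10^{-L}/2$. Then $H_L(\delta)\le C^{L+1}\delta^{\beta_L-1}$ for all $\delta\in(0,1]$.
\end{proposition}

\begin{proposition}[Lower bounds for $d\le3$]
\label{prop:lowerlow}
If $s=2$ and $d\in\{2,3\}$, then $D(\eps)\ge c\log\log(1/\eps)$.
\end{proposition}

\begin{proof}
Let $d=2$, $L=D(\eps)$ and $h=h_\eps$. The $2^{h^{-2}}$ functions $g_\xi$ are at pairwise uniform distance at least $c_0h^2$, so $H_L(ch^2)\ge h^{-2}\log2$. Proposition~\ref{prop:plane} then gives $\log(1/h)\le C(L+1)10^L$. For $d=3$, approximate $f(x_1,x_2)+x_3^2/2$ and restrict the network to $x_3=0$.
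\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Related work}

\paragraph{Exact representation.} \citet{valerdi} shows that polygons have depth at most two, and that cyclic polytopes in dimension at least four have unbounded depth. For the weaker units $(g)_+$, \citet{bbhry} prove unbounded depth in dimension three, and \citet{gagneux} give a small convex ReLU network that no input convex network of the same shape represents. These statements concern exact equality, and they give no rate in $\eps$.

\paragraph{Approximation.} \citet{shephard} shows that Minkowski sums do not help to approximate an indecomposable polytope. \citet{bby} make this quantitative for simplices in the model studied here, and obtain a depth logarithmic in the dimension. Their use of functionals that are additive under Minkowski sums is close to Proposition~\ref{prop:hull}. Our targets are strongly convex, so they are far from indecomposable, and the first four rows of Table~\ref{tab:main} show that sums do help for them. The upper bounds of \citet{chen} and \citet{parkkim} for input convex networks go through max-affine approximation.

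\paragraph{Variation norms.} \citet{bach} proves that about $(d+3)/2$ bounded derivatives imply a finite variation norm for one hidden layer. Proposition~\ref{prop:solve} lowers this requirement towards $\max\{2,d/2\}$, using only convex units. Bounding complexity one layer at a time is standard when a norm is imposed \citep{neyshabur,ew}, and local complexities of convex hulls were studied by \citet{bkp}.

\paragraph{Borrowed tools.} Multiplying through a square is the device of \citet{yarotsky}. The fourth moment bound is a case of the inequality of \citet{bonami}, and its dual use to produce bounded functions with prescribed coefficients is classical in harmonic analysis. Appendix~\ref{app:two} uses contact sets of convex envelopes, as in the Alexandrov--Bakelman--Pucci method \citep{cc}, and the fact that envelopes preserve semiconcavity \citep[see][]{kk}.

\section{Conclusion}

For strongly convex targets, unlimited width can replace depth in a convex network exactly when the smoothness exceeds $\max\{2,d/2\}$. It saves most of the depth at this threshold, and only a constant factor below it.

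Several questions remain. For $s=2$ and $d\in\{2,3\}$, our bounds differ by a square. For the larger class of all Lipschitz convex functions, our results give the order $\log(1/\eps)$ when $d\ge5$, but do not determine the order for $d\in\{2,3,4\}$. Finally, we have made no attempt to control the width of our constructions, or the dependence of the constants on $d$.

\begin{thebibliography}{99}\small

\bibitem[Alon et~al.(1997)]{alon} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi, and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{Journal of the ACM}, 44(4), 1997.

\bibitem[Amos et~al.(2017)]{amos} B.~Amos, L.~Xu, and J.~Z. Kolter. Input convex neural networks. In \emph{ICML}, 2017.

\bibitem[Bach(2017)]{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017. arXiv:1412.8690.

\bibitem[Bakaev et~al.(2025a)]{bbhry} E.~Bakaev, F.~Brunck, C.~Hertrich, D.~Reichman, and A.~Yehudayoff. On the depth of monotone ReLU neural networks and ICNNs. arXiv:2505.06169, 2025a.

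\bibitem[Bakaev et~al.(2025b)]{bby} E.~Bakaev, F.~Brunck, and A.~Yehudayoff. Approximation depth of convex polytopes. arXiv:2507.07779, 2025b.

\bibitem[Barron(1993)]{barron} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Transactions on Information Theory}, 39(3), 1993.

\bibitem[Bonami(1970)]{bonami} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 20(2), 1970.

\bibitem[Bousquet et~al.(2002)]{bkp} O.~Bousquet, V.~Koltchinskii, and D.~Panchenko. Some local measures of complexity of convex hulls and generalization bounds. In \emph{COLT}, 2002.

\bibitem[Bronshtein(1976)]{bronshtein} E.~M. Bronshtein. $\eps$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17, 1976.

\bibitem[Caffarelli and Cabr\'e(1995)]{cc} L.~Caffarelli and X.~Cabr\'e. \emph{Fully Nonlinear Elliptic Equations}. AMS, 1995.

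\bibitem[Chen et~al.(2019)]{chen} Y.~Chen, Y.~Shi, and B.~Zhang. Optimal control via neural networks: a convex approach. In \emph{ICLR}, 2019.

\bibitem[E and Wojtowytsch(2020)]{ew} W.~E and S.~Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623, 2020.

\bibitem[Gagneux et~al.(2025)]{gagneux} A.~Gagneux, M.~Massias, E.~Soubies, and R.~Gribonval. Convexity in ReLU neural networks: beyond ICNNs? arXiv:2501.03017, 2025.

\bibitem[Goodfellow et~al.(2013)]{goodfellow} I.~Goodfellow, D.~Warde-Farley, M.~Mirza, A.~Courville, and Y.~Bengio. Maxout networks. In \emph{ICML}, 2013.

\bibitem[Kirchheim and Kristensen(2001)]{kk} B.~Kirchheim and J.~Kristensen. Differentiability of convex envelopes. \emph{C. R. Acad. Sci. Paris, S\'erie I}, 333, 2001.

\bibitem[Makkuva et~al.(2020)]{makkuva} A.~Makkuva, A.~Taghvaei, S.~Oh, and J.~Lee. Optimal transport mapping via input convex neural networks. In \emph{ICML}, 2020.

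\bibitem[Neyshabur et~al.(2015)]{neyshabur} B.~Neyshabur, R.~Tomioka, and N.~Srebro. Norm-based capacity control in neural networks. In \emph{COLT}, 2015.

\bibitem[Park and Kim(2026)]{parkkim} Y.~Park and Y.~Kim. Structure-preserving neural approximation of convex, semiconvex, and quasiconvex functions. arXiv:2611.24325, 2026.

\bibitem[Shephard(1964)]{shephard} G.~C. Shephard. Approximation problems for convex polyhedra. \emph{Mathematika}, 11, 1964.

\bibitem[Valerdi(2024)]{valerdi} J.~L. Valerdi. On minimal depth in neural networks. arXiv:2402.15315, 2024.

\bibitem[Vershynin(2018)]{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Yarotsky(2017)]{yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94, 2017.

\end{thebibliography}

\appendix

\section{Proof of Proposition~\ref{prop:two}}
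\label{app:two}

Let $d\le4$ and $J\ge2$, and take $L_0$ and $K$ from Proposition~\ref{prop:solve}(b). After multiplying $K$ by a constant, the following holds:

\begin{quote}
($\ast$) If $h\ge e^{-J}$ and $\|\partial^\alpha\psi\|_\infty\le h^{2-|\alpha|}$ for all $|\alpha|\le m$, then $Kq+\psi$ agrees on $[-\frac14,\frac14]^d$ with an element of $\Nb_{L_0}$.
\end{quote}

Indeed, for $h\le1$, we multiply $\psi$ by a fixed cutoff and periodize, which gives an element of $Ch^2\Sc(h)$. For $h>1$, we do the same with $\psi-T_0\psi$, which gives an element of $C\Sc(1)$.

For $M\ge2$, let $\Cc(M,a)$ be the set of functions $f$ on $\rb^d$ such that $f-q$ and $Mq-f$ are convex and $\|f-\mu q\|_\infty\le Ma^2$ for some $\mu\in[1,M]$. Such a function is essentially quadratic above scale $a$. For $e^{-J}\le b\le a\le1$ and $t\le1/4$, we say that \emph{the task $(M,a,b,t)$ has depth $L$} if every $f\in\Cc(M,a)$ is within $b^2$, on $[-t,t]^d$, of an element of $\Nb_L$.

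\subsection{A short range of scales}

\begin{lemma}
\label{lem:short}
The task $(M,a,b,t)$ has depth at most $L_0+C\log(MKa/b)$.
\end{lemma}

\begin{proof}
Let $\varphi=f-\mu q$. Since $|\varphi|\le Ma^2$ and $\nabla\varphi$ is $M$-Lipschitz, we have $|\nabla\varphi|\le3Ma$. Let $R=C_1KMa$ with $C_1$ large, and let $\Lambda$ be a translate of $R\zb^d$. Let $\chi$ be a smooth cutoff, equal to one on $B(0,1/4)$ and supported in the interior of $B(0,1/2)$. Put
\[
\psi(x)=\sum_{\lambda\in\Lambda}\chi\Big(\frac{x-\lambda}R\Big)T_\lambda\varphi(x),\qquad
g=(\mu-\tfrac12)\big[q-\tfrac12\operatorname{dist}(\cdot,\Lambda)^2\big]+\tfrac12q+\psi .
\]
The bracket is a sum of convex functions of one coordinate each. Moreover, $|\partial^\alpha\psi|\le(CMa/R)R^{2-|\alpha|}$. By ($\ast$), if $C_1$ is large enough, $g$ agrees on $[-\frac14,\frac14]^d$ with an element of $\Nb_{L_0}$.

On $B(\lambda,R/4)$ we have $g(x)=T_\lambda f(x)+|x-\lambda|^2/4$, and hence
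\[
f(x)-M|x-\lambda|^2/2\le g(x)\le f(x).
\]
Outside these balls, $g-f\le-R^2/64+CMaR\le0$. It remains to take the maximum over $(CR\sqrt M/b)^d$ translates $\Lambda$, chosen so that every point is within $b/\sqrt M$ of one of them.
\end{proof}

\subsection{Convex envelopes}

Say that $U$ is \emph{$M$-semiconcave} if $Mq-U$ is convex. For continuous $U$, this means that $U(x+z)+U(x-z)-2U(x)\le M|z|^2$ for all $x,z$. If $U$ has an affine minorant, its largest convex minorant is
\[
\conv U(x)=\inf\Big\{\sum_i\theta_iU(x_i)\ :\ x=\sum_i\theta_ix_i\text{ is a convex combination}\Big\}.
\]
Shifting all the $x_i$ by $\pm z$ shows that $\conv U$ is $M$-semiconcave whenever $U$ is.

\begin{lemma}
\label{lem:contact}
Let $w$ be $M$-semiconcave on $\rb^d$, with $M\ge1$. Assume that $w$ is convex on $B(\lambda,\rho)$, that $T_\lambda w=0$, and that $w\ge-\rho^2/128$ everywhere. Then $\conv(w+q/8)=w+q/8$ on $B(\lambda,\sigma)$, where $\sigma=\rho/(128M)$.
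\end{lemma}

\begin{proof}
Let $x\in B(\lambda,\sigma)$. It is enough to show that $T_x(w+q/8)$ is a minorant of $w+q/8$, that is,
\[
T_xw(y)\le w(y)+|y-x|^2/16\qquad\text{for all }y.
\]
For $y\in B(\lambda,\rho)$, this follows from convexity. Otherwise $|y-x|\ge\rho/2$, so $-w(y)\le|y-x|^2/32$. As $\nabla w$ is $M$-Lipschitz inside $B(\lambda,\rho)$, we also have
\[
T_xw(y)\le M\sigma^2/2+M\sigma|y-x|\le2M\sigma|y-x|\le|y-x|^2/32.\qedhere
\]
\end{proof}

\subsection{Halving the range of scales}

\begin{lemma}
\label{lem:split}
There are constants $C_2,C_3\ge2$ with the following property. Given a task $(M,a,b,t)$, put
\[
R=\sqrt{ab},\qquad \rho=\frac R{12\sqrt M},\qquad \sigma=\frac\rho{128M},\qquad b'=\frac\sigma{\sqrt{C_2K}} .
\]
Assume that $b'\ge b$ and $t+\sigma\le1/4$. If the tasks $(C_3M,a,b',t+\sigma)$ and $(C_3M,R,b,t)$ have depth $L\ge L_0$, then the task $(M,a,b,t)$ has depth at most $L+C\log M$.
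\end{lemma}

\begin{proof}
Let $f\in\Cc(M,a)$ and $v=f-q/2$. Fix a translate $\Lambda$ of $R\zb^d$.

\emph{The coarse term.} Let $P=\max_{\lambda\in\Lambda}T_\lambda v$, so that $v-CMR^2\le P\le v$. On $B(\lambda,4\rho)$ we have $T_\lambda v\ge v-8M\rho^2=v-R^2/18$. On the same ball, strong convexity gives $T_{\lambda'}v\le v-R^2/16$ for $\lambda'\ne\lambda$. Hence $P=T_\lambda v$ there.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $B(0,2)$ and supported in $B(0,4)$. Define
\[
U=v-\sum_{\lambda\in\Lambda}\chi\Big(\frac{\cdot-\lambda}\rho\Big)(v-T_\lambda v),\qquad V=\conv U.
\]
The function $U$ is $CM$-semiconcave, and $P\le U\le v$. So $V$ is convex and $CM$-semiconcave, $P\le V\le v$, and $V=T_\lambda v$ on $B(\lambda,2\rho)$.

Let $\vartheta$ be a fixed smooth radial probability density, rescaled to have support in $B(0,\sigma)$, and let $\tilde V=V*\vartheta$. Then $V\le\tilde V\le v+M\sigma^2/2$, and $\tilde V=T_\lambda v$ on $B(\lambda,\rho)$.

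\emph{The fine term.} Let $w=v-\tilde V$ and $W=\conv(w+q/8)$. The function $w$ is $M$-semiconcave, takes values in $[-M\sigma^2/2,\,CMR^2]$, and equals $v-T_\lambda v$ on $B(\lambda,\rho)$. By Lemma~\ref{lem:contact},
\begin{equation}
\label{eq:touch}
F_\Lambda:=\tilde V+W+\tfrac38q\le f,\qquad\text{with equality on }\bigcup_{\lambda\in\Lambda}B(\lambda,\sigma).
\end{equation}
The function $W-q/8$ takes values in the same interval as $w$. For $C_3$ large enough, we therefore have
\[
f_1=8V+q\in\Cc(C_3M,a),\qquad f_2=8W+q\in\Cc(C_3M,R).
\]

\emph{Assembling.} Take $g_1,g_2\in\Nb_L$ with $|f_1-g_1|\le b'^2$ on $S=[-t-\sigma,t+\sigma]^d$, and $|f_2-g_2|\le b^2$ on $[-t,t]^d$. The error $e=(1_S(f_1-g_1))*\vartheta$ satisfies $|\partial^\alpha e|\le Cb'^2\sigma^{-|\alpha|}$. For $C_2$ large enough, ($\ast$) with $h=\sigma$ shows that $q+e$ agrees on $[-t,t]^d$ with an element of $\Nb_{L_0}$. On that cube,
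\[
8\tilde V+2q=g_1*\vartheta+(q+e)+\text{constant},
\]
so the coarse term is represented exactly at depth $L$. Since $8F_\Lambda=(8\tilde V+2q)+f_2$, the function $F_\Lambda$ is within $b^2$ of an element of $\Nb_L$ on $[-t,t]^d$. By Eq.~\eqref{eq:touch}, $f$ is the maximum of $(CR/\sigma)^d\le(CM)^{2d}$ functions $F_\Lambda$.
\end{proof}

\subsection{End of the proof}

Let $f\in\F_2$. We may assume that $T_0f=0$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $B(0,1)$ and supported in $B(0,2)$. The function $w=\chi(\cdot/\rho)(f-q)$ takes values in $[0,C\rho^2]$, and it is $M$-semiconcave for a constant $M\ge1$ that does not depend on $\rho$. Take $\rho=128M\sqrt d$. By Lemma~\ref{lem:contact}, the function $\tilde f=\frac78q+\conv(w+q/8)$ equals $f$ on $\Omega$. Moreover, $2\rho^{-2}\tilde f(\rho\,\cdot)\in\Cc(M_0,1)$ for a constant $M_0$. It is thus enough to treat the task $(M_0,1,e^{-J},1/8)$, where $e^{-2J}=\eps/\rho^2$.

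Put
\[
n=\lceil\log_{4/3}J\rceil,\qquad M_n=C_3^nM_0,\qquad \Theta=1536\,M_n^{3/2}\sqrt{C_2K}.
\]
We split a task by Lemma~\ref{lem:split} whenever $a/b>\Theta^4$. As long as $M\le M_n$, the two new ratios $a/b'$ and $R/b$ are at most $\Theta\sqrt{a/b}\le(a/b)^{3/4}$. This shows that $b'\ge b$, and that every branch stops after at most $n$ splits, so that indeed $M\le M_n$ throughout. Each split increases $t$ by at most $1/(1536M)$ and at least doubles $M$, so $t$ stays below $1/4$.

Applying Lemma~\ref{lem:short} to the final tasks, we get
\[
D(\eps)\le L_0+C\log(M_nK\Theta^4)+Cn\log M_n\le C\big[L_0+\log K+(\log J)^2\big].
\]
Proposition~\ref{prop:solve}(b) concludes. \qed

\section{Proof of Proposition~\ref{prop:plane}}
\label{app:plane}

Since $\K_0$ is a bounded set in a three-dimensional space, $H_0(\delta)\le C\delta^{-1/2}$. Assume that $H_L(\delta)\le E\delta^{\beta-1}$ for all $\delta\le1$, where $E\ge1$ and $\beta\le1/2$. We show that
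\begin{equation}
\label{eq:step}
H_{L+1}(\delta)\le C\sqrt E\,\beta^{-5}\,\delta^{\beta/10-1}.
\end{equation}
The constants then satisfy $\log E_{L+1}\le\frac12\log E_L+C(L+1)$, which implies the proposition.

\paragraph{Second differences.} For a power of two $h\le1$, triangulate $\Omega'$ by cutting all squares of the grid of spacing $h$ along the same diagonal. There are $n\le Ch^{-2}$ edges. For an edge $e=[x,y]$, let
\[
\Delta_e(g)=\tfrac12\big[g(x)+g(y)\big]-g\big(\tfrac{x+y}2\big).
\]
If $g$ is convex and $4$-Lipschitz, then $\Delta_e(g)$ is non-negative, and it is at most $Ch$ times the increase of the slope of $g$ along $e$. The edges lie on $O(1/h)$ lines. The vector $\Delta(g)\in\rb^n$ therefore satisfies $\|\Delta(g)\|_\infty\le Ch$ and $\|\Delta(g)\|_1\le C$. Hence
\[
|\Delta(u)-\Delta(u')|^2\le C\min\{h,\|u-u'\|_\infty\}\qquad\text{for }u,u'\in\A_L.
\]
The entropy of $\A_L$ is at most $2H_L$. For independent uniform signs $\xi_e$, Proposition~\ref{prop:hull} and Dudley's bound give
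\begin{equation}
\label{eq:rad}
\E\sup_{g\in\K_{L+1}}\sum_e\xi_e\Delta_e(g)\le C\int_0^h\sqrt{H_L(t)}\,\frac{dt}{\sqrt t}\le\frac{C\sqrt E}\beta\,h^{\beta/2}.
\end{equation}

\paragraph{Covering one scale.} A set $S\subset[0,2]^n$ \emph{shatters} a set $I$ of coordinates with margin $\tau$ if there are thresholds $(t_e)_{e\in I}$ such that, for all signs $(\xi_e)_{e\in I}$, some $z\in S$ satisfies $\xi_e(z_e-t_e)\ge\tau$ for all $e\in I$. In that case, $\E\sup_{z\in S}\xi^\top z\ge\tau|I|$.

We use the following result of \citet{alon}. If $\tau\le1$ and $S$ shatters at most $v$ coordinates with margin $\tau/16$, then $S$ is covered by $\exp(C(v+1)\log^2(2n/\tau))$ sets of $\ell_\infty$-diameter at most $\tau$. By Eq.~\eqref{eq:rad}, this applies to $S=\Delta(\K_{L+1})$ with
\[
v\le C\min\Big\{h^{-2},\ \frac{\sqrt E\,h^{\beta/2}}{\beta\tau}\Big\}.
\]

\paragraph{Combining scales.} The vertices of the mesh $h/2$ are the vertices and the edge midpoints of the mesh $h$. Suppose that $g,g'\in\K_{L+1}$ differ by at most $\tau$ at the four corners of $\Omega'$, and that $\|\Delta(g)-\Delta(g')\|_\infty\le\tau$ for $h=1,\frac12,\dots,2^{1-k}$. By induction on the mesh, $\|g-g'\|_\infty\le(k+1)\tau+C2^{-k}$.

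Let $\ell=1+\log(1/\delta)$. This bound is at most $\delta$ for some $k\le C\ell$ and $\tau=\delta/(2k+2)$. For $h\ge\delta^{2/5}$, we use $v\le C\delta^{-4/5}$. For smaller $h$, we use $v\le C\sqrt E\beta^{-1}\ell\,\delta^{\beta/5-1}$. Summing the logarithms of the covering numbers over the $k$ scales and the corners, we obtain
\[
H_{L+1}(\delta)\le C\sqrt E\,\beta^{-1}\ell^4\,\delta^{\beta/5-1}.
\]
Since $\ell^4\le C\beta^{-4}\delta^{-\beta/10}$, this proves Eq.~\eqref{eq:step}. \qed

\end{document}
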